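# Optimal Power Flow with Indivisible Devices in Meshed Direct Current Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **On/off loads and generators with minimum outputs make optimal power flow (OPF) a mixed-integer problem. We study how much margin is needed to round its convex relaxation in a direct current (DC) network of arbitrary topology, under nonlinear power flow and a linear price at the swing bus. Let $\eta$ be the largest voltage step that one device causes at its own bus, and $\gamma$ the relative voltage rise due to generation. Without voltage upper bounds or line limits, raising the swing voltage by $(1+4\gamma)\eta$ suffices, and the extra cost is the price of an $O(\eta)$ fraction of the power supplied. The rounding takes polynomial time with $2+\epsilon$ times this margin, or $1+\epsilon$ times for comparable device sizes and voltages. For $k$ identical on/off loads the threshold is exact: with margin $(1+\epsilon)\eta$ the optimal number can be served, while with margin $(1-\epsilon)\eta$ even a $k^{1-\epsilon}$-approximation is NP-hard. In a moderately loaded $n$-bus network with small voltage steps, a given continuous solution can also be rounded so that each line current changes by $O(\log n)$ device currents plus a second-order term. The logarithm is necessary.**

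## I. Introduction

The optimal power flow (OPF) problem chooses the power injections of a network so that cost is minimized and operating limits are met. For direct current (DC) networks of any topology, Gan and Low [1] proved that a second-order cone programming (SOCP) relaxation is exact when voltages have no upper bounds. Further conditions are given in [2]–[4].

Gan and Low observed that their theorem allows arbitrary injection sets. This matters because chargers, server racks and generators are often switched on and off. For such devices, however, the exact relaxation is a mixed-integer program, and convexifying the injection sets destroys exactness. The paper [1] ends by asking whether a nearly optimal solution can be recovered from an inexact relaxation, and what effect line constraints have. We address both questions for the inexactness caused by indivisible devices.

Short of exhaustive search, such devices have been handled by (i) heuristics, (ii) restricting the topology, and (iii) general rounding theorems.

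Heuristics based on sensitivities or homotopy [5], [6] scale to large networks, but give no bound on the cost.

Approximation algorithms are known for radial networks [7]–[9] and for bounded treewidth [10]. For meshed resistive networks with line limits, it is NP-hard to obtain any approximation ratio even if the limits may be violated by a multiplicative factor [7, Theorem 2]. This leaves room for additive guarantees, measured in units of one device.

General rounding theorems give additive guarantees that grow with the network. Shapley–Folkman arguments lose up to one device per coupling constraint [11]. Discrepancy bounds for matrices with bounded entries lose about $\sqrt n$ devices on $n$ buses [12].

### Summary

We show that Kirchhoff's laws allow much smaller errors on every mesh. There are three contributions.

First, *a voltage margin of about one device step suffices* if there are no voltage upper bounds or line limits (Theorem 1). There is no condition on size, topology or loading, so the result holds up to voltage collapse.

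Second, *one device step is the exact threshold of tractability* for serving identical on/off loads (Theorem 2). Above it the optimum can be matched in polynomial time, and below it approximation is NP-hard.

Third, *line currents require $\Theta(\log n)$ devices of margin* in the worst case (Theorems 3 and 4). The upper bound starts from a continuous solution and assumes moderate loading and small steps. It also covers voltage upper bounds and schedules over several periods.

## II. The optimal power flow problem

### A. Power flow model

We use the model of [1]. The network is a connected graph with buses $\mathcal N=\{0,\dots,n\}$, lines $\mathcal E$, and admittances $y_{ij}>0$. Bus 0 is the swing bus, with given voltage $V_0>0$, and $\mathcal N^+=\mathcal N\setminus\{0\}$. With $(LV)_i:=\sum_{j\sim i}y_{ij}(V_i-V_j)$, the power injections are

$$p_i=\pi_i(V):=V_i\,(LV)_i,\qquad i\in\mathcal N. \tag{1}$$

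Let $Z$ be the inverse of the submatrix of $L$ indexed by $\mathcal N^+$. It is symmetric and positive definite, and $Z_{ii}$ is the effective resistance between buses $i$ and 0. For $J\in\mathbb R^n$ we extend $u=ZJ$ by $u_0=0$. Then $(Lu)_i=J_i$ for $i\in\mathcal N^+$ and $(Lu)_0=-\sum_iJ_i$.

Let $B$ be the oriented incidence matrix with row 0 removed, and let $M:=\operatorname{diag}(y)B^TZ$. Current injections $J$ produce line currents $MJ$. Vector inequalities and quotients are componentwise, and $\|\cdot\|$ is the maximum norm.

We will use the maximum principle in the following form.

**(MP)** *If $u=ZJ$ has a positive maximum, then the maximum is attained at a bus with $J_i>0$.*

Indeed, since $u_0=0$ and the graph is connected, some maximizer $i$ has a neighbor that is not a maximizer, and then $(Lu)_i>0$. Applying (MP) to the columns of $\pm Z$ gives

$$0\le Z_{ij}\le\min(Z_{ii},Z_{jj}). \tag{2}$$

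### B. Devices, constraints, and objective

The injection at $i\in\mathcal N^+$ lies in a compact set $\mathcal P_i\subset\mathbb R$ and has a continuous cost $f_i:\mathcal P_i\to\mathbb R$. Neither convexity nor monotonicity is assumed. For example, $\{-d,0\}$ is an on/off load, and $\{0\}\cup[a,b]$ is a generator with a minimum output.

Power at the swing bus has a price $c\ge0$. Voltages have bounds $0<\underline V_i\le\overline V_i\le\infty$, and we write $\nu:=\min_i\underline V_i$.

### C. The OPF problem

$$\begin{aligned}\textbf{OPF: }\min\quad&cp_0+\sum_{i\in\mathcal N^+}f_i(p_i)\\ \text{s.t.}\quad&p=\pi(V);\qquad p_i\in\mathcal P_i,\quad \underline V_i\le V_i\le\overline V_i,\quad i\in\mathcal N^+.\end{aligned}$$

Let $\check f_i$ be the convex envelope of $f_i$. The relaxation of [1], with convexified devices and $W_{00}=V_0^2$, is

$$\begin{aligned}\textbf{SOCP: }\min\quad&cp_0+\sum_{i\in\mathcal N^+}\check f_i(p_i)\\ \text{s.t.}\quad&p_i=\sum_{j\sim i}y_{ij}(W_{ii}-W_{ij}),\quad i\in\mathcal N;\\ &p_i\in\operatorname{conv}\mathcal P_i,\quad\underline V_i^2\le W_{ii}\le\overline V_i^2,\quad i\in\mathcal N^+;\\ &0\le W_{ij}=W_{ji}\le\sqrt{W_{ii}W_{jj}},\quad i\sim j.\end{aligned}$$

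**Definition 1** *A fractional point consists of random variables $\xi_i$, $i\in\mathcal N^+$, each with at most two values in $\mathcal P_i$, a number $p_0^*$, and voltages $V^*$ within their bounds, such that*

$$V_0^*=V_0,\qquad \pi(V^*)\le p^*,\qquad\text{where }p_i^*:=\mathbb E\xi_i\text{ for }i\in\mathcal N^+.$$

*Its cost is $C^*:=cp_0^*+\sum_i\mathbb Ef_i(\xi_i)$. It is exact if $\pi(V^*)=p^*$.*

A solution of SOCP gives a fractional point whose cost is at most the optimal value of OPF. To see this, set $V_i^*=\sqrt{W_{ii}}$ and write $(p_i,\check f_i(p_i))$ as a convex combination of two points on the graph of $f_i$. For a convex device, $\xi_i$ is taken to be constant.

Let $d_i\ge0$ be the difference between the values of $\xi_i$, and let $g_i:=\mathbb E\max(\xi_i,0)$. Define

$$d:=\max_id_i,\qquad \eta:=\max_i\frac{Z_{ii}d_i}{\nu},\qquad \gamma:=\frac{\|Zg\|}{V_0\nu},\qquad G:=\sum_ig_i.$$

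The *device step* $\eta$ is the largest voltage change that the current $d_i/\nu$ of one device causes at its own bus. The number $\gamma$ is the linearized relative voltage rise due to generation. It is zero in a network of loads.

Running times count arithmetic operations, and convex programs are treated as solved exactly.

### D. Related work

In our terminology, the main theorem of [1] gives the following.

**Proposition 1 ([1])** *If $\overline V_i=\infty$ for all $i$ and $c>0$, then every solution of SOCP gives an exact fractional point.*

For single-source flows whose routes can be chosen, Dinitz, Garg and Goemans [13] round with an additive error of one demand. Here routes are dictated by physics. Our results on lines use two theorems from discrepancy theory.

**Proposition 2 ([15, Theorem 1.1])** *Let $A$ be a real $m\times k$ matrix whose $\ell\times\ell$ minors are at most $\Delta^\ell$ in absolute value, for all $\ell$. A randomized polynomial-time algorithm finds $s\in\{\pm1\}^k$ with $\|As\|=O(\Delta\sqrt{\log(2m)\log(2k)})$.*

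**Proposition 3 ([16, Theorem 1])** *For every $\ell\ge1$ there are three orderings of $3^\ell$ items such that, for every assignment of signs to the items, some prefix of some ordering has a sum of absolute value at least $\ell/3+1$.*

Other borrowed arguments are credited where they are used.

## III. The voltage margin

Throughout, $\epsilon\in(0,1/2]$.

**Theorem 1** *Suppose $\overline V_i=\infty$ for all $i$. Take any fractional point and any $\delta\ge\eta$, and raise the swing voltage to*

$$\hat V_0=V_0+(1+4\gamma)\delta.$$

*Then OPF has a feasible point $(\hat p,\hat V)$ in which each $\hat p_i$, $i\in\mathcal N^+$, is a value of $\xi_i$, the voltages satisfy $\hat V\ge V^*$, and the cost is at most*

$$C^*+c\,\delta\left[\frac{|p_0^*|}{V_0}+\Big(1+\frac{\delta}{V_0}\Big)\frac{4G}{\nu}\right]. \tag{3}$$

*If $\delta\ge(2+\epsilon)\eta$, such a point can be found in time polynomial in $n$ and $1/\epsilon$. If $\delta\ge(1+\epsilon)\eta>0$, it can be found in time polynomial in $n$, $1/\epsilon$ and*

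$$\rho:=\frac{d}{\min\{d_i:d_i>0\}}\cdot\frac{\max(\hat V_0,\|V^*\|)}{\nu}.$$

The theorem is proved in Section III-A.

As an example, take a 380 V network with $\nu=361$ V, effective resistances up to $0.1\,\Omega$, and 2 kW on/off loads. Then $\eta$ is below 0.15% of the nominal voltage, whatever the number of loads.

The margin cannot be reduced. Consider instances with $c=0$, no voltage upper bounds, $k$ identical loads with $\mathcal P_j=\{-d,0\}$ and $f_j(p)=p$, and zero injection at the other buses of $\mathcal N^+$. Then OPF maximizes the number of loads served. Call the maximum OPT, and compute $\eta$ with $d_j=d$ at every load. By Theorem 1, at least OPT loads can be served after raising $V_0$ by $(1+\epsilon)\eta$. They are found in polynomial time if $V_0/\nu$ is bounded and $\eta\le V_0$.

**Theorem 2** *Fix $\epsilon$. Unless P = NP, no polynomial-time algorithm always finds at least $\mathrm{OPT}/k^{1-\epsilon}$ loads that can be served after raising $V_0$ by $\delta_1\ge0$ and lowering every $\underline V_i$ by $\delta_2\ge0$, where $\delta_1+\delta_2\le(1-\epsilon)\eta$. This holds even for instances with $V_0=1$, $\nu\ge0.9$ and $\eta\le0.1$.*

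The theorem is proved in Appendix D.

### A. Proof of Theorem 1

The proof rounds currents, on which voltages depend linearly. We convert each possible power injection into a pessimistic current, round these currents, and obtain voltages that satisfy (1) with inequality. Raising the voltages then restores equality. We need three lemmas, proved in Appendices A–C.

**Lemma 1** *Let $w_i\ge0$ and $Z_{ii}w_i\le\eta$ for all $i$. There are signs $s_i$ such that $J_i=s_iw_i$ satisfies $\|ZJ\|\le\eta$. The bound $(2+\epsilon)\eta$ can be attained in time polynomial in $n$ and $1/\epsilon$. The bound $(1+\epsilon)\eta$ can be attained in time polynomial in $n$, $1/\epsilon$ and the largest ratio between nonzero $w_i$.*

Lemma 1 says that *all devices together need not disturb the voltages more than the worst one does alone*.

**Lemma 2** *Let each $\xi_i$ take values in a finite set $\Omega_i$. Give each $a\in\Omega_i$ a cost $q_i(a)$ and a vector $A_i(a)$. Suppose that for every collection of disjoint pairs $\{a,b\}$, each inside one $\Omega_i$, the differences $A_i(a)-A_i(b)$ have a signed sum of norm at most $\beta$. Then there are $a_i\in\Omega_i$ with*

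$$\sum_iq_i(a_i)\le\sum_i\mathbb Eq_i(\xi_i),\qquad\Big\|\sum_i\big(A_i(a_i)-\mathbb EA_i(\xi_i)\big)\Big\|\le\beta.$$

*The bound $(1+\epsilon)\beta$ can be attained by computing $O(\log(\sum_i|\Omega_i|/\epsilon))$ such signed sums.*

**Lemma 3** *If $\tilde V>0$ and $\pi_i(\tilde V)\le\hat p_i$ for $i\in\mathcal N^+$, then there is $\hat V\ge\tilde V$ with $\hat V_0=\tilde V_0$, $\pi_i(\hat V)=\hat p_i$ for $i\in\mathcal N^+$, and $\pi_0(\hat V)\le\pi_0(\tilde V)$. It can be found by solving one convex program.*

*Step 1: make room for the generators.* Let $\theta:=2\delta/\nu$. If $\gamma\delta=0$, then $\theta g=0$ and we set $S:=0$. Otherwise define $\sigma>0$ and $S$ by

$$\sigma^2:=(V_0+4\gamma\delta)^2-V_0^2,\qquad S:=\sigma\mathbf 1-\frac{2\theta}{\sigma}Zg.$$

Since $\sigma^2\ge8\gamma\delta V_0=4\theta\|Zg\|$, we have $S\ge\sigma/2$. In both cases $\pi_i(S)\le-\theta g_i$ for $i\in\mathcal N^+$, and $\pi_0(S)=2\theta G$.

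Set $U_i:=\sqrt{(V_i^*)^2+S_i^2}$. By Cauchy–Schwarz, $U_iU_j\ge V_i^*V_j^*+S_iS_j$, so $\pi(U)\le\pi(V^*)+\pi(S)$. Hence $U\ge V^*$, $U_0=V_0+4\gamma\delta$, and

$$\pi_i(U)\le p_i^*-\theta g_i\quad(i\in\mathcal N^+),\qquad\pi_0(U)\le p_0^*+2\theta G. \tag{4}$$

*Step 2: convert power to current.* Define

$$J_i(p):=\begin{cases}p/U_i,&p\le0,\\ p/(U_i+2\delta),&p\ge0.\end{cases}$$

This function is increasing with slope at most $1/\nu$, and

$$V\,J_i(p)\le p\qquad\text{for all }V\in[U_i,U_i+2\delta]. \tag{5}$$

Also $J_i(p)\ge(p-\theta\max(p,0))/U_i$. By (4),

$$\bar J_i:=\mathbb EJ_i(\xi_i)\ge(LU)_i. \tag{6}$$

*Step 3: round.* The values of $J_i(\xi_i)$ differ by some $w_i\le d_i/\nu$, so $Z_{ii}w_i\le\eta$. Apply Lemma 2 with

$$A_i(p)=J_i(p)Ze_i,\qquad q_i(p)=f_i(p)-c\hat V_0J_i(p),$$

where $e_i$ is the $i$th unit vector. Its hypothesis is Lemma 1, with $w_i$ set to zero at buses that contribute no pair. We obtain values $\hat p_i$ such that, with $\hat J_i:=J_i(\hat p_i)$ and $u:=Z(\hat J-\bar J)$,

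$$\|u\|\le\delta,\qquad\sum_if_i(\hat p_i)-c\hat V_0\sum_i(\hat J_i-\bar J_i)\le\sum_i\mathbb Ef_i(\xi_i). \tag{7}$$

Since $U_i+2\delta\le V_i^*+2\hat V_0$, the nonzero $w_i$ have ratios at most $3\rho$. The running times follow after rescaling $\epsilon$.

*Step 4: restore the power flow equations.* Let $\tilde V:=U+\delta\mathbf 1+u$. Then $\tilde V_0=\hat V_0$ and $U\le\tilde V\le U+2\delta\mathbf 1$. For $i\in\mathcal N^+$, (6) gives

$$(L\tilde V)_i=(LU)_i+\hat J_i-\bar J_i\le\hat J_i,$$

so $\pi_i(\tilde V)\le\hat p_i$ by (5). Lemma 3 yields a feasible point with $\hat V\ge\tilde V\ge V^*$. Its swing injection is at most

$$\pi_0(\tilde V)=\hat V_0\Big[(LU)_0-\sum_i(\hat J_i-\bar J_i)\Big].$$

By (7), its cost is at most

$$\sum_i\mathbb Ef_i(\xi_i)+c\,(1+\delta/U_0)\,\pi_0(U).$$

Now (4) and $U_0\ge V_0$ give (3). ∎

## IV. Line constraints

We now keep the swing voltage fixed and control voltages and line currents from both sides.

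We also allow $T$ periods. Then $\mathcal P_i\subset\mathbb R^T$ may encode ramping limits, minimum up times or storage, and $f_i$ is the cost of a whole schedule. Equation (1) holds in each period $t$, with swing price $c_t\ge0$. In Definition 1 we allow each $\xi_i$ to have $T+2$ values, which suffices by Carathéodory's theorem. Let $d_i$ be the diameter of these values in the maximum norm, and define $d$ and $\eta$ as before. Put

$$r_i:=\max\|\xi_i\|,\qquad\kappa:=\frac{\|Zr\|}{\nu^2},\qquad\Lambda:=C_0\sqrt T\log(2nT),$$

where $C_0$ is a sufficiently large absolute constant. The loading $\kappa$ is the linearized relative voltage drop when every bus draws $r_i$.

**Theorem 3** *Take an exact fractional point, with line currents $I^*$. Suppose $\kappa<1/4$ and $\omega:=\Lambda\eta/(1-2\kappa)\le\nu/2$. A randomized polynomial-time algorithm selects a value of each $\xi_i$ such that (1) has a solution with the same swing voltage and, for all periods $t$ and lines $e$,*

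$$\|\hat V(t)-V^*(t)\|\le\omega, \tag{8}$$

$$|\hat I_e(t)-I_e^*(t)|\le\frac{\Lambda d}{\nu}+\frac{2\omega}{\nu^2}\sum_j|M_{ej}|r_j. \tag{9}$$

*Its cost is at most $C^*+2\omega V_0\nu^{-2}\sum_tc_t\sum_jr_j$.*

*If $T=1$, each $\xi_i$ has at most two values, and (9) is not required, then such a selection exists with $\Lambda$ replaced by 1. With $\Lambda$ replaced by $2+\epsilon$ or $1+\epsilon$, it can be found within the running times of Theorem 1.*

The last term of (9) is the product of the relative voltage error and the gross current through the line. The theorem is proved in Appendix F from the following lemma, which is proved in Appendix E.

**Lemma 4** *Every minor of $M$, and every minor of the matrix $H$ with entries $H_{ij}=Z_{ij}/Z_{jj}$, has absolute value at most 1.*

Lemma 4 says that *the sensitivity matrices of every mesh obey the same determinant bound as totally unimodular matrices*. It also applies to unit commitment in the lossless linear model of transmission networks, where $p_0=-\sum_{i\ge1}p_i$ and the line flows are $Mp$.

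**Corollary 1** *In the linear model, any fractional schedule can be rounded in randomized polynomial time, without raising its cost, so that every line flow in every period changes by at most $\Lambda d$. For the same rounding, the change is at most $(h+1)\Lambda d$ after any outage of $h$ lines that leaves the network connected.*

The logarithm cannot be removed, and no efficient method does much better even on instances that have a good solution.

**Theorem 4** *Let $T=1$, $V_0=1$ and $\underline V_i=1/2$. The following hold for networks that have an exact fractional point with zero line currents and $\kappa,\eta=O(n^{-2})$.*

*(a) For infinitely many $n$ there is such a network in which every feasible point of OPF has a line current of magnitude $\Omega(d\log n)$.*

*(b) For every constant $h\ge1$, it is NP-hard to distinguish networks with a feasible point whose line currents are all at most $d$ in magnitude from networks in which every feasible point has a line current above $hd$ in magnitude. If this can be done in polynomial time for some $h=o(\log n/\log\log n)$, then every problem in NP can be solved in time $2^{O(N^\alpha)}$ on inputs of length $N$, for every $\alpha>0$.*

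The theorem is proved in Appendix G.

## V. Conclusion

Indivisible devices cost about one device step of voltage margin in any DC network without voltage upper bounds or line limits. For identical on/off loads, this margin separates polynomial time from inapproximability. Under moderate loading and small steps, line currents cost a logarithmic number of devices, and this order is optimal.

Theorem 3 takes a continuous solution as input. It does not find one when binding upper bounds or line limits make SOCP inexact. We also do not know whether a single rounding can achieve both $O(\eta)$ voltage error and $O(\log n)$ devices of line error.

## References

[1] L. Gan and S. H. Low, "Optimal power flow in direct current networks," in IEEE CDC, 2013.

[2] L. Gan and S. H. Low, "Optimal power flow in direct current networks," IEEE Transactions on Power Systems, vol. 29, no. 6, 2014.

[3] S. H. Low, "Convex relaxation of optimal power flow, part II: Exactness," IEEE Transactions on Control of Network Systems, vol. 1, no. 2, 2014.

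[4] J. Li, F. Liu, Z. Wang, S. H. Low, and S. Mei, "Optimal power flow in stand-alone DC microgrids," arXiv:1708.05140.

[5] F. Capitanescu and L. Wehenkel, "A new heuristic approach to deal with discrete variables in optimal power flow computations," in IEEE PowerTech, 2009.

[6] T. McNamara, A. Pandey, A. Agarwal, and L. Pileggi, "Two-stage homotopy method to incorporate discrete control variables into AC-OPF," arXiv:2110.07522.

[7] M. Khonji, C.-K. Chau, and K. Elbassioni, "Optimal power flow with inelastic demands for demand response in radial distribution networks," arXiv:1601.02323.

[8] M. Khonji, S. C.-K. Chau, and K. Elbassioni, "Combinatorial optimization of AC optimal power flow with discrete demands in radial networks," arXiv:1709.08431.

[9] K. Dvijotham, M. Chertkov, P. Van Hentenryck, M. Vuffray, and S. Misra, "Graphical models for optimal power flow," arXiv:1606.06512.

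[10] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," SIAM Journal on Optimization, vol. 28, no. 2, 2018.

[11] R. Vujanic, P. Mohajerin Esfahani, P. J. Goulart, S. Mariéthoz, and M. Morari, "A decomposition method for large scale MILPs, with performance guarantees and a power system application," Automatica, vol. 67, 2016.

[12] J. Spencer, "Six standard deviations suffice," Transactions of the AMS, vol. 289, 1985.

[13] Y. Dinitz, N. Garg, and M. X. Goemans, "On the single-source unsplittable flow problem," Combinatorica, vol. 19, 1999.

[14] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," European Journal of Combinatorics, vol. 7, no. 2, 1986.

[15] H. Jiang and V. Reis, "A tighter relation between hereditary discrepancy and determinant lower bound," in SOSA, 2022, arXiv:2108.07945.

[16] A. Newman and A. Nikolov, "A counterexample to Beck's conjecture on the discrepancy of three permutations," arXiv:1104.2922. Extended version with O. Neiman in IEEE FOCS, 2012.

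[17] J. Matoušek, "The determinant bound for discrepancy is almost tight," Proceedings of the AMS, vol. 141, no. 2, 2013.

[18] T. Bang, "A solution of the 'plank problem'," Proceedings of the AMS, vol. 2, 1951.

[19] I. Caragiannis, A. Fanelli, N. Gravin, and A. Skopalik, "Efficient computation of approximate pure Nash equilibria in congestion games," in IEEE FOCS, 2011.

[20] C. Chekuri and S. Khanna, "On multidimensional packing problems," SIAM Journal on Computing, vol. 33, no. 4, 2004.

[21] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," Theory of Computing, vol. 3, 2007.

[22] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," IEEE Transactions on Power Systems, vol. 31, no. 1, 2016.

[23] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," Theoretical Computer Science, vol. 38, 1985.

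[24] J. Matoušek, Geometric Discrepancy: An Illustrated Guide. Springer, 1999.

## Appendix

### A. Proof of Lemma 1

We combine (MP) with an extremal choice of signs, as in Bang's lemma [18] but with a minimum in place of a maximum. Ignore buses with $w_i=0$. Let $u=ZJ$ and $E=J^TZJ$. Flipping $s_i$ changes $E$ by

$$-4w_i(s_iu_i-Z_{ii}w_i). \tag{10}$$

Signs that minimize $E$ therefore satisfy $s_iu_i\le\eta$ for all $i$. By (MP), a positive maximum of $u$ is attained where $s_i=1$, so $u\le\eta$. The same argument for $-u$ gives $\|u\|\le\eta$.

*The bound $(1+\epsilon)\eta$.* Start from any signs, and flip $s_i$ whenever $s_iu_i>(1+\epsilon)\eta$. By (2), $0\le E\le n^2\eta w_{\max}$. By (10), each flip lowers $E$ by at least $4\epsilon\eta w_{\min}$. The process stops within $n^2w_{\max}/(4\epsilon w_{\min})$ flips, and then (MP) gives the bound.

*The bound $(2+\epsilon)\eta$.* We treat sizes in phases, as in [19]. Let $b=n/\epsilon$, and put $i$ in class $m$ if $b^{-m-1}<w_i/w_{\max}\le b^{-m}$. Insert the nonempty even classes in increasing order of $m$. After inserting a class, run the process above on its members only, with $u$ computed from the classes inserted so far.

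The terms of $E$ that involve class $m$ sum to at most $2n^2\eta b^{-m}w_{\max}$ in absolute value. Hence that class needs at most $n^2b/\epsilon$ flips.

A bus $j$ in a later even class than $i$ has $w_j\le w_i/b$. By (2), all such buses together change $u_i$ by at most $nZ_{ii}w_i/b\le\epsilon\eta$. At the end, (MP) gives $\|u\|\le(1+2\epsilon)\eta$.

Treat the odd classes separately in the same way. Adding the two results and rescaling $\epsilon$ proves the bound. ∎

### B. Proof of Lemma 2

This is the bitwise rounding of [14], with a global sign used to control the cost. A single pair shows that $\|A_i(a)-A_i(b)\|\le\beta$.

Round all probabilities down to multiples of $2^{-K}$, and give the remainder in each $\Omega_i$ to its cheapest element. The expected cost does not rise, and the expected vector moves by at most $2^{-K}\beta\sum_i|\Omega_i|$.

For $\ell=K,\dots,1$, do the following. In each $\Omega_i$, an even number of probabilities are odd multiples of $2^{-\ell}$, since they sum to 1. Pair the corresponding elements and obtain signs for the pairs. Move mass $2^{-\ell}$ within every pair, either all as the signs indicate or all in the opposite direction. One of these two moves does not raise the expected cost. Afterwards all probabilities are nonnegative multiples of $2^{-\ell+1}$, and the expected vector has moved by at most $2^{-\ell}\beta$.

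In the end each distribution is a point mass, and the total error is at most $\beta(1+2^{-K}\sum_i|\Omega_i|)$. This gives the algorithmic claim. There are finitely many outcomes, so letting $K\to\infty$ gives the bound $\beta$. ∎

### C. Proof of Lemma 3

The argument is a version of the propagation in [1]. Consider all $V\ge\tilde V$ with $V_0=\tilde V_0$ and $\pi_i(V)\le\hat p_i$ for $i\in\mathcal N^+$. This set is nonempty and closed. It is bounded because $(LV)_i\le|\hat p_i|/\tilde V_i$ and $Z$ has nonnegative entries.

Let $\hat V$ maximize $\sum_iV_i^2$ over the set. Raising $V_i$ does not increase $\pi_j$ for any $j\ne i$. If $\pi_i(\hat V)<\hat p_i$, we could therefore raise $\hat V_i$, a contradiction. The same monotonicity gives $\pi_0(\hat V)\le\pi_0(\tilde V)$.

In the variables $v_i=V_i^2$, the objective is linear and $\pi_i=\sum_{j\sim i}y_{ij}(v_i-\sqrt{v_iv_j})$ is convex. ∎

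### D. Proof of Theorem 2

We realize electrically the clique constraints used in [20]. Let $\Gamma$ be a graph with $k$ vertices and independence number $\alpha(\Gamma)$. For every $\beta>0$, it is NP-hard to distinguish $\alpha(\Gamma)\ge k^{1-\beta}$ from $\alpha(\Gamma)\le k^\beta$ [21].

Set $K=\lceil10/\epsilon\rceil$, $d=1/K$, $\zeta=d/k^K$ and $V_0=1$. Build the following network, which has polynomial size.

- For each vertex $j$ there is a load bus, joined to bus 0 with admittance 1. Its lower bound is $1-2d$.
- For each $K$-clique there is a bus $q$ with zero injection, joined to each vertex of the clique with admittance $\zeta$. Its lower bound is $1-4d^2$.

The voltage of a clique bus is the average voltage of its vertices. The clique lines at any load have total admittance at most $d$. Also $\nu=1-2d\ge0.9$ and $Z_{jj}\le1$ at the loads, so $\eta\le d/(1-2d)\le0.1$. Therefore

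$$\delta_1+\delta_2\le\frac{(1-10d)\,d}{1-2d}\le d-8d^2. \tag{11}$$

*Independent sets can be served without margin.* Let $X$ be independent. Set $\tilde V_j=1-2d$ for $j\in X$ and $\tilde V_j=1-2d^2$ at the other loads. Give each clique bus the average over its clique, so that $\pi_q(\tilde V)=0$.

For $j\in X$ we have $(L\tilde V)_j\le-2d$, so $\pi_j(\tilde V)\le-d$. At the other loads, $(L\tilde V)_j\le-2d^2+d\cdot2d=0$. A clique contains at most one vertex of $X$, so

$$\tilde V_q\ge1-2d/K-2d^2=1-4d^2.$$

By Lemma 3, $X$ can be served. Thus $\mathrm{OPT}\ge\alpha(\Gamma)$.

*No $K$-clique can be served with the margin.* In any feasible solution, voltages are positive and injections on $\mathcal N^+$ are nonpositive. Hence $V\le1+\delta_1\le1+d$. At a served load $j$,

$$\frac d{1+d}\le\frac d{V_j}=(1+\delta_1-V_j)+\zeta\sum_{q\sim j}(V_q-V_j)\le(1+d)(1+\delta_1-V_j).$$

With (11), this gives

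$$V_j\le1+\delta_1-d+2d^2\le1-6d^2-\delta_2.$$

If a whole $K$-clique were served, its clique bus would be below $1-4d^2-\delta_2$, which is infeasible.

*Conclusion.* By the Erdős–Szekeres bound, a vertex set without a $K$-clique has size less than

$$\binom{\alpha(\Gamma)+K-1}{K-1}\le(\alpha(\Gamma)+1)^{K-1}.$$

Take $\beta=\epsilon/(2K)$. If $\alpha(\Gamma)\ge k^{1-\beta}$, the algorithm returns at least $k^{\epsilon-\beta}$ loads. If $\alpha(\Gamma)\le k^\beta$, it returns at most $2^Kk^{\epsilon/2-\beta}$ loads. For large $k$ this distinguishes the two cases. ∎

### E. Proof of Lemma 4

*The matrix $M$.* We argue as in the matrix-tree theorem. Take $F\subseteq\mathcal E$ and $X\subseteq\mathcal N^+$ of equal size. Form $R$ from $B$ by replacing the rows in $X$ with the unit rows indexed by $F$. Both $B$ and $R$ are totally unimodular.

Since $BM$ is the identity, the rows of $RM$ are the unit rows $e_i^T$ for $i\notin X$ and the rows of $M$ indexed by $F$. Hence $|\det M_{F,X}|=|\det RM|$. As $Z^{-1}=B\operatorname{diag}(y)B^T$, the Cauchy–Binet formula gives

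$$\det RM=\frac{\sum_Q\det R_Q\,\det B_Q\prod_{e\in Q}y_e}{\sum_Q(\det B_Q)^2\prod_{e\in Q}y_e},$$

where $Q$ ranges over sets of $n$ lines. The determinants $\det R_Q$ and $\det B_Q$ lie in $\{0,\pm1\}$, so the ratio has absolute value at most 1.

*The matrix $H$.* Take $X',X\subseteq\mathcal N^+$ of equal size, and let $\Phi=Z_{X',X}Z_{X,X}^{-1}$. For $\phi\in\mathbb R^X$, the currents $Z_{X,X}^{-1}\phi$ injected on $X$ produce voltages $\phi$ on $X$ and $\Phi\phi$ on $X'$. By (MP), $\|\Phi\phi\|\le\|\phi\|$. So the eigenvalues of $\Phi$ lie in the unit disc and $|\det\Phi|\le1$. By Hadamard's inequality,

$$|\det Z_{X',X}|\le\det Z_{X,X}\le\prod_{j\in X}Z_{jj}.\qquad∎$$

### F. Proofs of Theorem 3 and Corollary 1

Assume $d>0$, since otherwise there is nothing to round.

*Rounding the currents.* For a value $a$ of $\xi_i$, let $J_i(a,t):=a(t)/V_i^*(t)$. Let $A_i(a)$ consist of the $2T$ blocks

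$$\frac{J_i(a,t)}{\eta}\,Ze_i,\qquad\frac{\nu J_i(a,t)}{d}\,Me_i,\qquad t=1,\dots,T,$$

and let $q_i(a):=f_i(a)-V_0\sum_tc_tJ_i(a,t)$. Put $\bar J_i(t):=\mathbb EJ_i(\xi_i,t)$. Exactness gives

$$V^*(t)=V_0\mathbf 1+Z\bar J(t),\qquad I^*(t)=M\bar J(t),\qquad\sum_i\mathbb Eq_i(\xi_i)=C^*.$$

Given disjoint pairs as in Lemma 2, let $A$ be the matrix whose columns are their differences. Within one block, the columns are all columns of $H$ or all columns of $M$, possibly repeated, multiplied by numbers in $[-1,1]$. By Lemma 4, all minors within one block are at most 1 in absolute value.

We combine the blocks as in [17]. Take an $\ell\times\ell$ submatrix $D$ of $A$, and let $D_b$ consist of its $\ell_b$ rows in block $b$. Fischer's inequality and Cauchy–Binet give

$$(\det D)^2\le\prod_b\det(D_bD_b^T)\le\prod_b\binom{\ell}{\ell_b}\le\binom{2T\ell}{\ell}\le(2\mathrm eT)^\ell.$$

Both dimensions of $A$ are polynomial in $nT$. Proposition 2 therefore supplies signs with $\|As\|=O(\sqrt T\log(2nT))$. Lemma 2 then gives values $\hat p_i$, with currents $\hat J_i(t)=J_i(\hat p_i,t)$, such that for every $t$

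$$\|Z(\hat J(t)-\bar J(t))\|\le\Lambda\eta,\qquad\|M(\hat J(t)-\bar J(t))\|\le\frac{\Lambda d}{\nu},\qquad\sum_iq_i(\hat p_i)\le C^*. \tag{12}$$

For the last part of the theorem, omit the line blocks and use Lemma 1 in place of Proposition 2.

*Solving the power flow equations.* We use the standard fixed-point map, as in [22]. Fix a period and omit $t$. For $\|V-V^*\|\le\omega$ we have $V_j\ge\nu/2$, so $\chi_j(V):=\hat p_j/V_j-\hat J_j$ satisfies

$$|\chi_j(V)|\le2\omega r_j/\nu^2. \tag{13}$$

Let $\Psi(V):=V_0\mathbf 1+Z(\hat p/V)$. By (12) and (13),

$$\|\Psi(V)-V^*\|\le\Lambda\eta+2\kappa\omega=\omega.$$

On this box, $\Psi$ has Lipschitz constant at most $4\kappa<1$. Its fixed point $\hat V$ solves (1) and satisfies (8).

The line currents are $M(\hat J+\chi(\hat V))$, so (12) and (13) give (9). The swing injection is $-V_0\sum_j(\hat J_j+\chi_j(\hat V))$, so they also give the cost bound. ∎

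*Proof of Corollary 1.* Repeat the derivation of (12) with $J_i(a,t)=a(t)$ and $\nu=V_0=1$. This gives the first claim.

Let $\phi$ be the change in line flows in some period, and remove $h$ lines. By superposition, the new change is $\phi$ restricted to the remaining lines, plus a transfer of $\phi_e$ between the ends of each removed line $e$ through the remaining network. A unit transfer puts at most one unit on any line, by Lemma 4 with the receiving bus as the swing bus. Hence the new change is at most $(h+1)\|\phi\|$. ∎

### G. Proof of Theorem 4

*A network that computes prefix sums.* Take three paths that start at bus 0, each with $m$ further buses, called taps. Taps have zero injection. Add $k$ device buses. Join each tap to one device with admittance 1, so that each device is joined to exactly $\tau\ge3$ taps. Then $k\le m$ and $n=k+3m$.

Let $d=n^{-3}$, and give the path lines admittance $2km/d$. Each device will have one negative and one positive value, differing by $d$. Thus $p^*=0$, $V^*=\mathbf 1$ is an exact fractional point with zero line currents. All entries of $Z$ are at most 2, so $\eta\le4d$ and $\kappa\le8kd$.

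For any choice of values, $V\mapsto\mathbf 1+Z(p/V)$ maps $[1/2,3/2]^n$ to itself, because $4kd\le1/2$. By Brouwer's theorem there is a solution with $V\ge1/2$.

Consider any such solution. The device currents satisfy $|I_j|\le2d$, so by Lemma 4 every line current is at most $2kd$ in magnitude. Tap voltages are therefore within $d^2$ of 1.

The voltage of device $j$ is the average over its taps plus $I_j/\tau$. Hence $|V_j-1|\le d$ and $|I_j-p_j|\le2d^2$. Each line from device $j$ carries $I_j/\tau$ up to an error of $2d^2$, and so carries $p_j/\tau$ up to an error of $3d^2$. Since $3md^2\le d/2$, the current toward bus 0 on a path line $e$ satisfies

$$\Big|I_e-\frac1\tau\sum_{\text{taps }z\text{ beyond }e}p_{j(z)}\Big|\le\frac d2, \tag{14}$$

where $j(z)$ is the device joined to tap $z$.

*Part (a).* Take $k=m=3^\ell$, $\tau=3$ and $\mathcal P_j=\{-d/2,d/2\}$. Attach the devices to the three paths, starting from the far ends, in the three orders of Proposition 3. By (14), every feasible point has a line current of magnitude at least

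$$\frac d6\Big(\frac\ell3+1\Big)-\frac d2=\Omega(d\log n).$$

*Part (b).* The following problem is NP-complete [23]: given $N$ elements and $N$ triples, with each element in exactly three triples, decide whether some of the triples cover every element exactly once. We amplify it along a tree, in the manner of Hoffman's example [24, Proposition 4.11].

Fix an integer $R\ge1$, and call $R$ disjoint copies of the instance a *block*. Take the complete $RN$-ary tree of depth $R$. Give each internal node its own block, and identify the elements of that block with the children of the node.

Create one device for each triple, with $\mathcal P_j=\{-d/3,2d/3\}$. The value $2d/3$ means that the triple is selected. For a non-root node $v$, let $s_v$ be the number of selected triples containing $v$, minus 1. The three triples containing $v$ inject $d\,s_v$ in total.

Along the three paths, starting from the far ends, list the non-root nodes in preorder, postorder and breadth-first order. On each path, give each node three consecutive taps, joined to its three triples. Then $\tau=9$ and $n=\Theta((RN)^R)$.

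If an exact cover exists, use it in every copy. Then every $s_v$ is zero. By (14), each path line carries at most $2d/27+d/2\le d$. Each device line carries at most $d/9+3d^2\le d$.

If no exact cover exists, then under any selection every block has at least $R$ elements with $s_v\ne0$. There are two cases.

- Some block has no positive $s_v$. Then its $s_v$ sum to at most $-R$. This sum is the difference of two prefix sums in breadth-first order.
- Every block has a positive $s_v$. Following such children from the root gives a path to a leaf whose $s_v$ sum to at least $R$. This sum is the preorder prefix ending at the leaf minus the postorder prefix ending just before the leaf.

In both cases some prefix sum has absolute value at least $R/2$. By (14), some line carries at least $(R/18-1/2)d$.

For constant $h$, take a constant $R>18h+9$. The reduction is then polynomial, which proves NP-hardness.

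Finally, fix $\alpha>0$ and take $R=\lceil N^\alpha\rceil$. Then $\log n=\Theta(R\log N)$ and $\log\log n=\Theta(\log N)$, so $R=\Theta(\log n/\log\log n)$, with constants depending on $\alpha$. A polynomial-time algorithm for $h=o(\log n/\log\log n)$ would decide the cover problem in time $2^{O(N^\alpha\log N)}$. Since $\alpha$ is arbitrary and the cover problem is NP-complete, the claim follows. ∎
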